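# Sample PAC-Learnability of Logic Programs with a Fixed Number of Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many examples are needed to PAC-learn the least Herbrand model of a logic program when only the number of clauses is bounded. For examples of size at most $n$ and any sufficiently large bound, there are three possibilities, depending on the language. The number is polynomial, exponential or, in monadic languages with at least two unary function symbols, $n^{(1/4+o(1))\log n/\log\log n}$. The constant $1/4$ depends neither on the language nor on the number of clauses. The same rate is proved for programs with one variable per atom and polynomially many literals, in every language with exponentially many ground atoms.

## 1 Introduction and Preliminaries of PAC-Learning

Nienhuys-Cheng and Polman [15] studied the number of examples needed to learn a least Herbrand model. Since a program can simply list the true atoms, they fixed the number of clauses. They obtained polynomial bounds under two further restrictions: the number of literals is fixed, and every argument in the body of a clause is a subterm of its head. Clauses with long terms are then of no use for short examples and can be discarded. They asked whether the restrictions on the form of the clauses can be dropped, and showed that their method fails when terms may grow during a derivation.

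In this paper we keep only the bound on the number of clauses. Terms and bodies may be arbitrarily long, and recursion and local variables are unrestricted. The answer involves the function

$$\Phi(n)=n^{\frac{\log n}{4\log\log n}},$$

where logarithms are binary. In a monadic language with at least two unary function symbols, $\Phi(n)^{1+o(1)}$ examples are sufficient and, once the number of clauses exceeds an absolute constant, necessary. In every other language the number is polynomial or exponential for simple reasons. The intermediate rate is not confined to monadic languages: it reappears over arbitrary function symbols when every atom has at most one variable. These results are collected in Theorem 13.

The upper bounds (Sections 3 to 6) rest on a factorization theorem for words. The matching lower bound (Section 7) uses a program that carries a long binary number through a sequence of shorter and shorter periods.

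**Basic notions** A *concept* is a subset of a domain whose elements have a size. For a class $\mathcal F$ of concepts, $\mathcal F^{(n)}$ consists of their restrictions to the elements of size at most $n$. A *PAC-algorithm* receives such elements, drawn from an unknown distribution and labelled by an unknown concept in $\mathcal F$. With probability at least $1-\delta$ it must return a concept in $\mathcal F$ of error at most $\varepsilon$. The class is *polynomial sample learnable* (PSL) if polynomially many examples in $n$, $1/\varepsilon$ and $1/\delta$ suffice.

**Vapnik Chervonenkis dimension** A class *shatters* a set if every subset is the intersection of that set with a concept. The largest cardinality of a shattered set is denoted by $\mathbf D_{\mathbf{VC}}$. By the following facts [3, 9], this is the only quantity we have to estimate.

**Lemma 1.** Let $d=\mathbf D_{\mathbf{VC}}(\mathcal F^{(n)})$. Then $d\le\log|\mathcal F^{(n)}|$. Returning any concept consistent with $O((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ examples is a PAC-algorithm. If $d\ge2$, $\varepsilon\le1/8$ and $\delta\le1/100$, every PAC-algorithm needs $\Omega(d/\varepsilon)$ examples.

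## 2 Programs and Words

**Notations** A language $\mathcal L$ has finitely many symbols, including a constant $e$. A program is a finite set of definite clauses. Its *model* is the set of ground atoms derivable from it. The *size* of a term or atom is the number of occurrences of function symbols, constants and variables in it. We write $\mathcal M_c$ for the class of models of programs with at most $c$ clauses. In asymptotic statements $\mathcal L$ and $c$ are fixed, and $\lambda=\log n$. Thus $\log\Phi(n)=\lambda^2/(4\log\lambda)$.

**Definition rich, monadic.** A language is *rich* if it has a predicate of positive arity, together with either two unary function symbols or a function symbol of arity at least two. It is *monadic* if no predicate or function symbol has arity greater than one.

A rich language has $2^{\Theta(n)}$ ground atoms of size at most $n$. Any other language has polynomially many.

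**Terms as words** We write unary function symbols after their argument, so that $b(a(X))$ becomes $Xab$. In a monadic language every term is then a variable or a constant, followed by a word over the set $\Sigma$ of unary function symbols.

*Example.* The program used in [15] to illustrate the difficulty becomes

$$P(esss).\qquad P(X)\leftarrow P(Xs).$$

Derivations may pass through terms much longer than the example, so we cannot disregard long clauses.

## 3 How to Count Models

We will count automata that describe models, instead of programs. Let $T$ be a monadic program with at most $c$ different heads, and let $M$ be its model. If $P(Xu)$ is a head, we call $u$ a *head word*.

**Definition residual.** The *residual* of a ground term $t$ is

$$M_t=\{P(v)\mid v\in\Sigma^*,\ P(tv)\in M\}.$$

Let $F_t$ consist of those $P(v)\in M_t$ for which $P(Xsv)$ is a head for some nonempty suffix $s$ of $t$. We call $t$ *anchored* if some $tv$ is the argument of a ground head.

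Clearly $M_t$ and a word $y$ determine $M_{ty}$. The next lemma does not depend on the bodies of the clauses.

**Lemma 2.** If $t$ and $t'$ are not anchored and $F_t=F_{t'}$, then $M_t=M_{t'}$.

*Proof.* We show that $P(tv)\in M$ implies $P(t'v)\in M$, by induction on the height of a derivation tree. The last clause used has a head $P(Xu)$, since $t$ is not anchored. If $|u|>|v|$, then $P(v)\in F_t=F_{t'}$ and we are done.

Otherwise $v=yu$, and $X$ has the value $ty$. Give $X$ the value $t'y$ instead, and keep the values of the other variables. Body atoms without $X$ do not change. A body atom $Q(tyz)$ becomes $Q(t'yz)$, which is true by induction. Hence $P(t'v)\in M$. The converse is symmetric. $\square$

**The problem** A residual is thus described by one bit for each unfinished occurrence of a head word. There may be about $cn$ such occurrences, which gives only an exponential bound. However, many of them overlap only where the word is periodic. We will show that there are few ways to keep their number high for a long time.

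## 4 A Factorization of Words

Fix words $u_1,\dots,u_c$ over any alphabet, an integer $n\ge2$ and an integer $\kappa\ge1$. Put

$$\beta=c(4\lambda+2^\kappa+3).$$

Let $w$ be a word of length at most $n$. Its *positions* are $0,\dots,|w|$, and the interval $(a,b]$ consists of its letters $a+1,\dots,b$.

**Definition match.** A *match* at position $j$ is a pair $(i,s)$, where $s$ is a nonempty prefix of $u_i$ and a suffix of $(0,j]$. A position is *light* if there are at most $\beta$ matches at it. A word is light if its last position is.

**Periods** A word is *primitive* if it is not a power of a shorter word. The *root* of a cube $zzz$ is $z$. By the theorem of Fine and Wilf [10], a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. We use this in the following form.

> (FW) If a word of length at least $p+q$ has periods $p<q$, then none of its factors of length $q$ is primitive.

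**Definition run.** A *run* of period $p$ is an interval $(a,b]$ of $w$ such that

1. its least period is $p$, and $b-a\ge5p$;
2. it cannot be extended on either side with period $p$;
3. it contains the prefix of length $p$ of some $u_i$ as a factor.

The run is *active* at $j$ if $a+5p\le j\le b$. Its *exponent* at $j$ is $(j-a)/p$. Its *extension* is the two-sided infinite word of period $p$ that agrees with $w$ on $(a,b]$.

The factors of length $p$ of a run are primitive. By condition 3, at most $cn^2$ extensions occur as $w$ varies.

**Lemma 3.** The number of matches at $j$ is at most $c(1+4\lambda+\eta)$, where $\eta$ is the sum of the exponents of the runs active at $j$.

*Proof.* Fix $i$, and let $m_1>m_2>\cdots$ be the lengths of the words $s$ for which $(i,s)$ is a match at $j$. The nonempty borders (prefixes that are also suffixes) of such a word are exactly the shorter words in this list. So, except for the last index, $p=m_\nu-m_{\nu+1}$ is the least period of the word of length $m_\nu$.

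If $m_\nu<5p$, then $m_{\nu+1}<\frac45m_\nu$. This happens at most $\log_{5/4}n\le4\lambda$ times. Otherwise the occurrence extends to a run $(a,b]$ of period $p$ that is active at $j$. The lengths belonging to this run lie between $p$ and $j-a$ and are at least $p$ apart. So there are at most $(j-a)/p$ of them. $\square$

The following is a form of a theorem of Mignosi, Restivo and Salemi [13]. We include a proof.

**Lemma 4.** In a two-sided infinite word $\pi$ of least period $p$, there is a position at which no cube with a root shorter than $p$ ends.

*Proof.* We use induction on $p$. If there is no such cube at all, we are done. Otherwise let $q$ be the greatest length below $p$ of a primitive root of a cube in $\pi$. By (FW), this cube cannot be slid to the left indefinitely. So there is a cube $(a,a+3q]$ with a primitive root and with $\pi(a)\ne\pi(a+q)$.

Let $\pi'$ be the $q$-periodic extension of this cube. By induction there is a $j$ with $a+2q\le j<a+3q$ at which no cube with a root shorter than $q$ ends in $\pi'$. Suppose that a cube with a primitive root of length $r<p$ ends at $j$ in $\pi$. Then $r\le q$. If $r=q$, then $\pi(a)=\pi(a+q)$. If $3r\le2q$, the cube also occurs in $\pi'$. In the remaining case $(j-2q,j]$ has periods $r<q$, contrary to (FW). So no such cube exists. $\square$

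**Cuts** For each run $(a,b]$ of period $p$, apply Lemma 4 to its extension and choose such a position $j$ with $a+4p\le j<a+5p$. The positions $j,j+p,j+2p,\dots$ up to $b$ are the *cuts* of the run.

At a cut, no other run of period at most $p$ is active. A smaller period would give a forbidden cube, and two runs of period $p$ that share $p$ letters coincide. At the first cut the run itself is not active either. Hence, by Lemma 3, the first cut is light unless a run of larger period is active there.

**Proposition 5.** There is a set $\mathcal Y$ of at most $4cn^9\,2^{\lambda^2/(2\kappa)}$ words such that every word $w$ of length at most $n$ can be written as $w'y$, with $w'$ light and $y\in\mathcal Y$.

*Proof.* We walk backwards from $j_0=|w|$. Suppose that $j_{i-1}$ is not light. By Lemma 3 some run is active there. Let $r_i=(a_i,b_i]$ be the one of largest period, with period $p_i$ and extension $\pi_i$. Let $j_i$ be the last cut of $r_i$, not beyond $j_{i-1}$, that is light or at which a run of larger period is active. The first cut qualifies and $j_{i-1}$ does not, so $j_i$ exists and $j_i<j_{i-1}$.

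The walk ends at a light position $j_g$, and we take $y=(j_g,j_0]$. If $g=0$, then $y$ is empty. Assume $g\ge1$, and call $i$ *long* if $j_i+p_i\le j_{i-1}$.

*Growth of the periods.* Let $i<g$. Then $r_{i+1}$ is active at $j_i$ and $p_{i+1}>p_i$. If $j_i-a_i\ge p_i+p_{i+1}$, the two runs share an interval of length $p_i+p_{i+1}$, contrary to (FW). Therefore

$$p_{i+1}>j_i-a_i-p_i\ge3p_i. \tag{1}$$

If $i$ is long, the cut $j_i+p_i$ is not light, and $r_i$ is the only run active there. By Lemma 3 its exponent there exceeds $2^\kappa+2$. So (1) gives $p_{i+1}>2^\kappa p_i$.

Put $k_i=\lfloor\log p_i\rfloor$. These numbers increase strictly and lie in $[0,\lambda]$, and those with a long index are at least $\kappa$ apart. Hence

$$\sum_{i\text{ long}}(\lambda-k_i)\le\sum_{m\ge0}\max(0,\lambda-m\kappa)\le\lambda+\frac{\lambda^2}{2\kappa}. \tag{2}$$

*A description of $y$.* Recording every $j_i$ would cost too much. We record instead $h_i$, which is $j_i$ rounded down to a multiple of $2^{k_i}$. We claim that $y$ is determined by $j_0$, $j_g$, $\pi_g$ and the numbers $k_i$ and $h_i$.

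For $i<g$, the interval $(h_i-3p_i,h_i]$ lies in $(j_i-4p_i,j_i]$, and therefore in both $r_i$ and $r_{i+1}$. So it is a cube in $\pi_{i+1}$, ending at $h_i$, whose root is primitive and has length in $[2^{k_i},2^{k_i+1})$. By (FW) there is only one such cube. Thus $\pi_{i+1}$, $h_i$ and $k_i$ determine $\pi_i$.

Now let $j_g<x\le j_0$, and take the least $i$ with $h_i<x$. Then $a_i<x\le j_{i-1}$, so the letter at $x$ is $\pi_i(x)$. This proves the claim.

*Counting.* There are at most $n^2$ choices for $(j_0,j_g)$ and $cn^2$ for $\pi_g$. There are at most $3^{\lambda+1}\le3n^2$ choices for the set of the $k_i$ with the long ones marked. These data determine $h_g$.

Suppose that $h_{i+1}$ is known. If $i+1$ is not long, then $h_{i+1}\le h_i<h_{i+1}+3\cdot2^{k_{i+1}}$, which leaves $3\cdot2^{k_{i+1}-k_i}$ values for $h_i$. If $i+1$ is long, there are at most $n/2^{k_i}=2^{k_{i+1}-k_i}\,2^{\lambda-k_{i+1}}$ values. By (1) we have $3^{g-1}\le n$. So, by (2), the product of these numbers is at most $n^3\,2^{\lambda^2/(2\kappa)}$. Multiplying, and adding the empty word, gives the bound. $\square$

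From now on $n$ is large and $\kappa=\lfloor2\log\lambda-2\log\log\lambda\rfloor$. Then $\beta=O(\lambda^2/\log^2\lambda)$, so that

$$2^\beta=\Phi(n)^{o(1)}\quad\text{and}\quad|\mathcal Y|\le\Phi(n)^{1+o(1)}. \tag{3}$$

## 5 The Class of Monadic Models

**Theorem 6.** In a monadic language, $\mathbf D_{\mathbf{VC}}(\mathcal M_c^{(n)})\le\Phi(n)^{1+o(1)}$. The same holds for programs with any number of clauses and at most $c$ different heads.

*Proof.* Fix a program, and apply Section 4 to its head words. Consider the terms $t$ of size at most $n$ that consist of a constant and a light word. At most $cn$ of them are anchored.

For the others, the set of matches is determined by a longest match, if there is one. So there are at most $cn+1$ such sets. The set $F_t$ is then determined by one bit per match. By Lemma 2, all these terms together have at most $cn+(cn+1)2^\beta$ residuals.

By Proposition 5, every ground term of size at most $n$ is $ty$ for such a $t$ and some $y\in\mathcal Y$. So, by (3), the number of residuals of these terms is at most

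$$S=\big(cn+(cn+1)2^\beta\big)\cdot4cn^9\,2^{\lambda^2/(2\kappa)}=\Phi(n)^{1+o(1)}.$$

Take the residuals as the states of a deterministic automaton, with one initial state for each constant. For $t$ of size less than $n$, the letter $f$ leads from $M_t$ to $M_{tf}$. Other transitions are arbitrary. Label $M_t$ with the predicates true of $t$.

This automaton and the values of the atoms without arguments determine the model up to size $n$. There are $2^{O(S\log S)}$ such descriptions, and Lemma 1 completes the proof. $\square$

**Algorithms** Derivability from a monadic program is decidable, for instance by Rabin's theorem [16]. So Shapiro's enumeration of programs [18] finds a consistent program with at most $c$ clauses, and is a PAC-algorithm with the sample size of Lemma 1.

For each predicate, the true arguments of size at most $n$ are accepted by an automaton with at most $nS+2$ states. Angluin's algorithm [1] therefore identifies them from membership and equivalence queries, in time polynomial in $\Phi(n)$ and the length of the counterexamples. The size of the target program plays no role.

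*Remark.* Suppose that no head word begins with a $K$-th power, for a fixed $K$. In the proof of Lemma 3 we then have $m_{\nu+1}<(1-1/K)m_\nu$, so there are never more than $c(1+K\ln n)$ matches (compare [11]). Lemma 2 now gives polynomially many residuals. Hence these programs with at most $c$ heads form a PSL class, however many clauses they have.

## 6 The Class of One-Variable Models

We now allow any language. A *one-variable program* is one in which each atom contains at most one variable, possibly several times. Every monadic program is of this kind. Let $\mathcal V_{c,l}$ be the class of models of one-variable programs with at most $c$ clauses of at most $l$ literals.

*Example.* The following clause is allowed:

$$P(f(X,g(X)))\leftarrow Q(f(g(X),f(X,e)),X),\ R(f(Y,Y)).$$

Such programs are almost monadic, over an alphabet that depends on the program. The reason is a known property of unification (see [17]).

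**Lemma 7.** If two terms $s(X)$ and $t(Y)$, each with one variable, have two different common ground instances, then one is an instance of the other.

*Proof.* Compare the terms from the top. There is no clash of symbols, so we reach a place where one has its variable and the other has a subterm $r$. Say $s$ has $X$ there. In every common instance $X$ takes the value of $r$. So $r$ is not ground, and $s(r(Y))$ and $t(Y)$ agree for two values of $Y$.

If these two terms were different, a topmost difference would be a clash or an equation $Y=r'$ with $r'$ different from $Y$. Neither has two solutions. $\square$

**Theorem 8.** In every language, $\mathbf D_{\mathbf{VC}}(\mathcal V_{c,l}^{(n)})\le l^{O(1)}\,\Phi(n)^{1+o(1)}$, uniformly in $l$.

*Proof.* Let $k=cl$. We regard predicate symbols as function symbols, so that the model $M$ becomes a set of ground terms. This does not change which of the original atoms are derivable. It adds one to their size, which does not affect the bound.

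*An alphabet.* Start with the set of non-ground atoms of the program, all written in the variable $X$. As long as the set contains different terms $s$ and $t=s(r)$, replace $t$ by $r$. The total size decreases, so this ends with a set $E$ of at most $k$ *letters*, none equal to $X$. Every non-ground atom of the program is a composition of letters, and we write it as $Xu$ with $u\in E^*$.

Call a ground term *ambiguous* if it is an instance of two letters. By Lemma 7 there are at most $k^2$ ambiguous terms. A *seed* is a ground term that is ambiguous or is an instance of no letter. Removing outermost letters until a seed is reached gives every ground term a *canonical form* $gw$, with $g$ a seed and $w\in E^*$.

*Residuals.* Let $M_t=\{v\in E^*\mid tv\in M\}$. Let $F_t$ consist of those $v\in M_t$ for which some head is $Xsv$, with $s$ nonempty and $t$ an instance of $Xs$. Call $t$ *anchored* if some $tv$ is ambiguous or is a ground head.

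Suppose that $t$ is not anchored and $tv=xu$, where $x$ is a ground term. We can cancel outermost letters until $u$ or $v$ is exhausted. So either $v=yu$ and $x=ty$, or $u=sv$ and $t=xs$ with $s$ nonempty. These are the two cases in the proof of Lemma 2, and that lemma therefore holds here too.

There are $O(k^3n)$ anchored terms of size at most $n$. Indeed, take a shortest $v$ in the definition. There are $O(k^2)$ choices for $tv$ and, if $v$ is nonempty, at most $k$ for its last letter. By minimality, the remaining letters are removed from unambiguous terms, without any choice. The resulting chain has at most $n$ terms of size at most $n$.

Let $gw$ be a canonical form of size at most $n$. Write $w=w'y$ by Proposition 5, and put $t=gw'$. Suppose that $t$ is an instance of $Xs$, where $s$ is a nonempty prefix of a head word. Cancelling outermost letters leaves two cases:

1. The word $s$ is a suffix of $w'$, and so gives a match.
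2. We have $s=s'w'$ with $s'$ nonempty, and $g$ is an instance of $Xs'$.

In the second case $g$ is ambiguous, and $w'$ is a factor of the first $n$ letters of a head word. This concerns $O(k^2n^2)$ terms $t$. The other terms $t$ that are not anchored have at most $(cn+1)2^\beta$ residuals, as before. So the terms of size at most $n$ have at most $S=k^3\Phi(n)^{1+o(1)}$ residuals.

*Counting.* All seeds that are not anchored have $F_g=\emptyset$, and hence share one residual. The model up to size $n$ is therefore determined by the following data:

- the letters of size at most $n$, which determine the canonical forms;
- the anchored seeds of size at most $n$;
- an automaton with at most $S$ states, having an initial state for each of these seeds and one for all other seeds.

These data take $O(k^3n(n+\log S)+kS\log S)$ bits. Now apply Lemma 1. $\square$

## 7 A Matching Lower Bound

The proof of Proposition 5 suggests what a hard example looks like: it has long periodic stretches, each with a period about $\lambda^2$ times shorter than the one before. We will construct a program that remembers the lengths of all these stretches. At first we use the constant $e$, unary function symbols $a,b,o$ and a bounded number of unary predicates.

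**Bundles** Let $\mathcal P$ be a nonempty set of nonempty words over $\{a,b\}$, all proper prefixes of one word $U$. The *bundle* $B(X\mathcal P)\leftarrow A(X)$ is the set of clauses $B(Xp)\leftarrow A(X)$ with $p\in\mathcal P$. A clause is *flat* if all its arguments are $X$. A bundle has many heads, but we can simulate it with few clauses if the examples are padded.

**Lemma 9.** Let $T$ consist of a fact $Start(e)$, flat clauses, and bundles of at most $N$ words each. Let $\varphi$ replace each letter $f\in\{a,b\}$ by $o^Nf$. We can replace each bundle by five clauses, and add nine more, all with at most $N+2$ literals, so that the new program $T'$ satisfies

$$T'\vdash A(e\varphi(w))\iff T\vdash A(ew)$$

for every predicate $A$ of $T$ and every $w\in\{a,b\}^*$.

*Proof.* The nine clauses are the following, where $f\in\{a,b\}$ and $g\in\{a,b,o\}$:

$$Short(Xfo^{N-1}).\qquad Short(X)\leftarrow Short(Xo).$$

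$$Bad(Xf)\leftarrow Short(X).\qquad Bad(Xo^{N+1}).\qquad Bad(Xg)\leftarrow Bad(X).$$

Thus $Short$ holds for the terms that end in $a$ or $b$ followed by fewer than $N$ letters $o$. The predicate $Bad$ holds for the terms that contain $o^{N+1}$, or contain two letters from $\{a,b\}$ separated by $o^j$ with $j<N$. No term $e\varphi(w)$ is $Bad$.

Take a bundle with words $p_0,\dots,p_{N-1}$, repeating some if necessary. Define $v_i$ by $\varphi(U)=\varphi(p_i)o^iv_i$. Then $v_i$ begins with $o^{N-i}$, followed by $a$ or $b$. With two new predicates $D$ and $J$, the five clauses are

$$D(X)\leftarrow Bad(X).\qquad D(X\varphi(U))\leftarrow A(X).$$

$$J(X)\leftarrow Short(X),D(Xv_0),\dots,D(Xv_{N-1}).$$

$$J(X)\leftarrow J(Xo).\qquad B(X)\leftarrow J(X).$$

Suppose that $w=w'p_j$ and that $A(e\varphi(w'))$ is derivable. Put $t=e\varphi(w)o^j$. Then $Short(t)$ holds, and $D(tv_j)$ holds by the second clause. For $i\ne j$, the term $tv_i$ has $N+j-i\ne N$ letters $o$ between two consecutive letters from $\{a,b\}$. So $D(tv_i)$ holds by the first clause. We obtain $J(t)$, and then $B(e\varphi(w))$.

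Conversely, a derivation of $B(e\varphi(w))$ through $J$ applies the third clause to some $t=e\varphi(w)o^j$, and $Short(t)$ forces $j<N$. Write $U=p_jq$. The term $tv_j=e\varphi(wq)$ is not $Bad$, so $D(tv_j)$ is derived by the second clause. Hence $w=w'p_j$, and the derivation contains a smaller derivation of $A(e\varphi(w'))$.

The lemma follows by induction on derivations, in both directions. $\square$

**Blocks** Let $R=2^r$ be the least power of two with $R\ge\lambda^2$, and let $d=\lfloor\lambda/r\rfloor-4$. Define the *blocks*

$$x_0=a,\qquad x_{i+1}=x_i^R\,b.$$

Then $|x_i|\le2R^i$. Since $x_i$ ends in $ab^i$, no block is a suffix of another. Consequently, if a product of blocks is a suffix of another product of blocks, it consists of the last blocks of that product.

A sequence of blocks $y_1,y_2,\dots$ is *admissible* if it consists of at least $R$ copies of $x_d$, then at least $R$ copies of $x_{d-1}$, and so on, ending with infinitely many copies of $x_0$. Let $\xi_t=1$ if $t>1$ and $y_t\ne y_{t-1}$, and let $\xi_t=0$ otherwise. In the first case we say that there is a *drop* at step $t$.

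**Definition delay machine.** A *delay machine* has a finite set of states, two initial states $q_1,q_2$ and a transition function $\tau$. On an admissible sequence it starts with $q_1$ and $q_2=\dots=q_R$, and continues with

$$q_t=\tau(q_{t-1},q_{t-R},\xi_t)\qquad(t>R).$$

**Lemma 10.** For every delay machine there is a program $T$ as in Lemma 9, with $N=d(R+1)$, such that on every admissible sequence $A_q(ey_1\cdots y_t)$ is derivable exactly when $t\ge1$ and $q=q_t$. The numbers of flat clauses and bundles depend only on the machine, and the flat clauses have at most four literals.

*Proof.* Consider the following sets, where all block indices lie between $0$ and $d$:

$$\mathcal P_1=\{x_i\},\quad \mathcal P_R=\{x_i^j\,x_{i-1}^{R-j}\mid 0\le j\le R\},\quad \mathcal I_0=\{x_ix_i\},\quad \mathcal I_1=\{x_ix_{i-1}\}.$$

Each set has at most $N$ words. Each word is a prefix of some $x_i^R$, and hence a proper prefix of $U=x_{d+1}$. For all states $q,q'$ and $\xi\in\{0,1\}$ we take

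$$Start(e).\qquad Any(X).\qquad In_\xi(X\mathcal I_\xi)\leftarrow Any(X).$$

$$A_{q_1}(X\{x_d\})\leftarrow Start(X).\qquad A_{q_2}(X\{x_d^2,\dots,x_d^R\})\leftarrow Start(X).$$

$$Last_q(X\mathcal P_1)\leftarrow A_q(X).\qquad Old_q(X\mathcal P_R)\leftarrow A_q(X).$$

$$A_{\tau(q,q',\xi)}(X)\leftarrow Last_q(X),\ Old_{q'}(X),\ In_\xi(X).$$

Any $R$ consecutive blocks of an admissible sequence form a word of $\mathcal P_R$. By the suffix property, at the term $ey_1\cdots y_t$ the predicate $Last$ refers exactly to step $t-1$, and $Old$ exactly to step $t-R$. Likewise, for $t\ge2$, $In_\xi$ holds exactly when $\xi=\xi_t$. The two bundles with body $Start(X)$ apply only for $1\le t\le R$, and the last clause only for $t>R$. The claim follows by induction on $t$. $\square$

**A particular machine** Write $t=\rho R+\sigma+1$ with $0\le\sigma<R$, and call $\rho$ the *round* and $\sigma$ the *place*. Let $I_\rho$ be the $R$-bit number whose bit $\sigma$ is $\xi_t$. Then $I_0=0$. Put $G_0=C_0=H_0=0$, and define for $\rho\ge1$, modulo $2^R$,

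$$G_\rho=\begin{cases}I_{\rho-1}&\text{if }I_{\rho-1}\ne0,\\ G_{\rho-1}&\text{otherwise,}\end{cases}\qquad\qquad C_\rho=C_{\rho-1}+2\lfloor G_\rho/2\rfloor,$$

$$H_\rho=\begin{cases}1&\text{if }I_{\rho-1}\ne0\text{ or }H_{\rho-1}=C_{\rho-1},\\ H_{\rho-1}+1&\text{otherwise.}\end{cases}$$

A single delay machine, independent of $R$, computes these numbers from the lowest bit upwards. Its state at place $\sigma$ of round $\rho$ holds

1. a bit telling whether $\sigma=0$;
2. bit $\sigma$ of each of $I_\rho,G_\rho,C_\rho,H_\rho$, and the carries of the two additions;
3. two tests: whether $I_\rho$ has a one among its bits $0,\dots,\sigma$, and whether $H_\rho$ and $C_\rho$ agree on these bits;
4. the final outcomes of these tests in the previous round.

Item 1 and the bits of the previous round are read from $q_{t-R}$, and the carries and tests from $q_{t-1}$. When $\sigma=0$, item 3 of $q_{t-1}$ becomes item 4, and the carries and tests start afresh. In round $0$ we set item 4 to false, so the states of that round differ only in item 1, as required.

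**Theorem 11.** There is an absolute constant $c_0$ with the following property. In every rich language, the models of one-variable programs with at most $c_0$ clauses of at most $\log^3n$ literals shatter a set of $\Phi(n)^{1-o(1)}$ ground atoms of size at most $n$.

*Proof.* Choose numbers $m_1,\dots,m_{d-1}$ with $0\le m_i<R^i$. Consider the sequence of blocks whose $i$-th drop, from $x_{d-i+1}$ to $x_{d-i}$, is at place $\sigma_i$ of round $\rho_i$, where

$$\rho_1=1,\qquad\rho_{i+1}=\rho_i+2+m_i,\qquad\sigma_i=1+r\tbinom i2\ \ (i<d),\qquad\sigma_d=0.$$

Since $r\binom d2\le R/2$, these places exist. The drops are more than $R$ steps apart, so the sequence is admissible.

Let $y$ be the product of the blocks up to the end of round $\rho_d$. It contains at most $2R^{i+1}$ blocks $x_{d-i}$, for each $i$. Hence

$$|y|\le4(d+1)R^{d+1}. \tag{4}$$

*The number stored.* We have $G_1=0$, and $G_\rho=2^{\sigma_i}$ for $\rho_i<\rho\le\rho_{i+1}$. After round $\rho_d$ we have $G_\rho=1$, so $C_\rho$ no longer changes. Thus for all $\rho\ge\rho_d$,

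$$C_\rho=2z,\qquad\text{where}\quad z=\sum_{i=1}^{d-1}(2+m_i)R^{\binom i2}.$$

To see that there is no overflow, put $W=R^{\binom d2}$. Since $\binom{i+1}2=\binom i2+i$, the sums $\sum m_iR^{\binom i2}$ represent each integer in $[0,W)$ exactly once. Also $0<2\sum_{i<d}R^{\binom i2}\le W/2$. Hence $2z<3W<2^R$.

It also follows that every integer $z$ in $[W/2,W]$ arises from exactly one choice of the $m_i$. We denote the corresponding word by $y_z$.

*Primes.* From round $\rho_d+1$ on, $H_\rho$ runs cyclically through $1,\dots,2z$. So, for $\nu\ge1$, the equality test succeeds at the end of $y_za^{R\nu}$ exactly when $2z$ divides $\nu$.

Take the program of Lemma 10. Add the clause $Equal(X)\leftarrow A_q(X)$ for each state $q$ in which the equality test of item 3 succeeds. Apply Lemma 9, and finally add

$$Goal(X)\leftarrow Equal(X\varphi(a^{R\nu})).$$

Let $Z$ be any set of primes in $[W/2,W]$, and choose $\nu=2\prod_{z\in Z}z$. For a prime $z$ in this interval, $Goal(e\varphi(y_z))$ is derivable exactly when $z\in Z$. So these atoms are shattered. By the prime number theorem there are $\Omega(W/\log W)$ of them, and

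$$\log W=r\tbinom d2=\frac{\lambda^2}{2r}-O(\lambda)=(1-o(1))\log\Phi(n).$$

The numbers of clauses and predicates are absolute constants. For large $n$, no clause has more than $N+2\le\lambda^3$ literals. By (4), the shattered atoms have size $O(d^2R^{d+2})=O(R^{d+3})$. This is $o(n)$, because $R^{d+4}\le n$.

*Change of language.* A rich language has two terms in one variable, neither a variable itself, with no common instance. We can take two unary function symbols, or $f(X,e)$ and $f(X,f(e,e))$. Here and below, superfluous arguments of functions and predicates are filled with $e$.

Using these two terms as letters, encode $a,b,o$ and our predicates by different words $\psi(\cdot)$ of one fixed length. Choose a predicate $P$ of positive arity, and replace each atom $Q(tw)$, where $t$ is $X$ or $e$, by $P(t\,\psi(w)\psi(Q))$.

A coded ground atom is an instance of a coded head exactly when this was so before coding, and the value of $X$ is then the coded value. Our clauses have no local variables, so derivations of coded atoms correspond exactly to the original derivations. Sizes grow by a constant factor, and hence stay below $n$. $\square$

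## 8 Sample Learnability in Every Language

In the remaining languages a single clause can store a table. This device is familiar, and we include it to complete the classification.

**Proposition 12.** If $\mathcal L$ is rich and not monadic, then $\mathbf D_{\mathbf{VC}}(\mathcal M_c^{(n)})=2^{\Theta(n)}$ for all $c\ge5$.

*Proof.* The number of ground atoms gives the upper bound. Suppose first that there is a function symbol $f$ of arity at least two. There are at least $2^{m-1}$ terms built from $e$ and exactly $m$ occurrences of $f(\cdot,\cdot)$. Given some of them, say $t_1,\dots,t_j$, take

$$P(f(t_1,f(t_2,\dots f(t_j,e)\dots))).$$

$$P(X)\leftarrow P(f(X,Y)).\qquad P(Y)\leftarrow P(f(X,Y)).$$

Among the terms with $m$ occurrences of $f$, the predicate $P$ holds for exactly $t_1,\dots,t_j$.

Otherwise there are unary function symbols $a,b$ and a predicate $P$ of arity at least two. Consider the four clauses

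$$P(Xa,Yba).\qquad P(Xb,Yaa).\qquad P(Xf,Yfa)\leftarrow P(X,Ya)\quad(f\in\{a,b\}).$$

For $v,w\in\{a,b\}^m$, they derive $P(ev,ewa)$ exactly when $v\ne w$. Given $Z\subseteq\{a,b\}^m$, add a clause with head $P(X,e)$ and with body atoms $P(X,ewa)$ for all $w\in\{a,b\}^m\setminus Z$. Then $P(ev,e)$ is derivable exactly when $v\in Z$.

In both cases we shatter at least $2^{m-1}$ atoms of size $O(m)$. $\square$

**Theorem 13.** Let $c\ge\max(c_0,5)$. Then

$$\mathbf D_{\mathbf{VC}}(\mathcal M_c^{(n)})=\begin{cases}n^{O(1)}&\text{if }\mathcal L\text{ is not rich,}\\[2pt] n^{(\frac14+o(1))\frac{\log n}{\log\log n}}&\text{if }\mathcal L\text{ is rich and monadic,}\\[2pt] 2^{\Theta(n)}&\text{if }\mathcal L\text{ is rich and not monadic.}\end{cases}$$

Moreover, in every rich language and for $\log^3n\le l\le n^{O(1)}$,

$$\mathbf D_{\mathbf{VC}}(\mathcal V_{c,l}^{(n)})=n^{(\frac14+o(1))\frac{\log n}{\log\log n}}.$$

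For fixed $\varepsilon\le1/8$ and $\delta\le1/100$, the same expressions give the optimal number of examples for PAC-learning.

*Proof.* In the first case there are only polynomially many ground atoms. The second case follows from Theorems 6 and 11, and the third is Proposition 12. The statement on $\mathcal V_{c,l}$ follows from Theorems 8 and 11. The last assertion follows from Lemma 1. $\square$

## 9 Conclusions

A bound on the number of clauses, once it is large enough, gives PSL only in languages with polynomially many ground atoms. In monadic languages, however, it reduces the number of examples from exponential to quasi-polynomial, without any condition on the form of the clauses.

The proofs also explain the constant. Carrying nearly $\log^2n$ bits through a periodic word requires nearly $\log^2n$ repetitions of the period. This leaves room for about $\log n/(2\log\log n)$ successive periods, and each contributes $\frac12\log n$ bits on average.

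**Open Problems** We do not know whether the factor $l^{O(1)}$ in Theorem 8 can be removed, as it can in monadic languages. We have made no attempt to minimize $c_0$, which is large, or the number $\log^3n$ of literals in Theorem 11. Finally, our results on random examples concern their number only. We do not know whether quasi-polynomial time can be achieved without queries.

## 10 Related Work

The closest earlier work is [15]. The use of primes at the end of Theorem 11 comes from its Proposition 4, where they show that a dimension is infinite. Programs with a bounded number of clauses were also studied by Shinohara [19], for inference from positive data. Miyano, Shinohara and Shinohara [14] studied PAC-learning of elementary formal systems with a bounded number of clauses. The positive results in these papers require bodies that are no larger than the heads, or that are built from parts of the heads.

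Arias and Khardon [2] estimate the dimension of first order Horn theories in terms of the numbers of clauses, literals and distinct terms. Theorem 6 bounds neither of the last two. Cohen [7] gives positive and negative results on the time needed to learn recursive function-free programs. Golovnev et al. [12] study the dimension of concepts defined by the occurrence of fixed words, without recursion.

The regularity of monadic models goes back to Büchi [6]; for clauses with several premises see the alternating pushdown systems of [4]. The automata obtained there grow with the length of the clauses. Our bound counts only the states reached by short terms, and does not depend on that length.

Grouping unfinished occurrences of a word by their periods, as in Lemma 3, is standard in string matching. It is used in streaming algorithms for patterns [5] and for regular expressions with few operators [8]. Gabric, Rampersad and Shallit [11] bound the number of borders of a word in terms of its initial repetitions. Lemma 4 is essentially due to Mignosi, Restivo and Salemi [13]. Treating one-variable terms as letters, with finitely many exceptional ground terms, follows Seidl and Verma [17].

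We know of no earlier version of Proposition 5 or of the construction in Section 7. Nor do we know of an earlier subexponential upper bound, or superpolynomial lower bound, for $\mathcal M_c$ in a rich monadic language.
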